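\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{First-best regulation of a single-server queue with dynamically chosen service durations, and the exact worst case of quadratic pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a single-server queue with Poisson arrivals and waiting cost rate $\gamma$, in which each customer decides during service when to leave. Jacobovic proved that if marginal utilities are nonincreasing, then a quadratic price is socially optimal among prices which depend only on the service duration. This work drops monotonicity and widens the class in which optimality holds. If the marginal utility is right-continuous and the supremum of its positive part is square-integrable, then a per-minute price which depends only on the current queue length is optimal among all nonanticipating non-preemptive schedules. It also internalizes the externalities. For nonincreasing marginal utilities, the worst-case loss of the quadratic price is determined exactly. If that price yields welfare $w$, then the new price yields strictly more, while no first-come-first-served schedule, even a clairvoyant one, yields more than $w+\sqrt{2\gamma w}$ when $w\leq\gamma/2$, or more than $2w+\gamma/2$ when $w\geq\gamma/2$. These bounds are sharp for every $w$. Up to an additive constant, the sharp factor two persists for renewal arrivals with finite variance.
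\end{abstract}

\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 60G40.

\section{Introduction}
A customer who uses a congested server delays other people, and since Naor \cite{Naor} the standard remedy has been to charge him for this delay. In Naor's model, the regulated decision is whether to join. In a later line of work it is how much service to take; see, \textit{e.g.,} \cite{Ha,Hopp} and, for a recent model with priorities, \cite{EKT}.

Jacobovic \cite{J} introduced a model in which the customer makes this decision while being served. He watches his marginal utility, a nonincreasing stochastic process, and solves an optimal stopping problem. The main theorem of \cite{J} states that a quadratic price is optimal among the prices which depend only on the service duration. This price equals the expected externality in the sense of \cite{HR}.

That theorem has two limitations, both pointed out in \cite{J}. First, it needs monotone marginal utilities, and the first open question there asks for cases in which an optimal price can be found without them. Second, an example in Subsection 4.2 of \cite{J} shows that a planner who sees the queue can do better. It identifies neither the best regulation nor the size of the loss. Externality prices which depend on the state of the system are also suggested in \cite{JM}, for a planner who observes the workload. The current work has three results.
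\begin{enumerate}
\item Theorem \ref{thm:main} derives an optimal price without monotonicity, under the analogue of the second-moment condition in \cite{J}. The price is a per-minute rate determined by the current queue length, and it internalizes the externalities. No nonanticipating non-preemptive schedule does better, even if the planner sees the marginal utility of the customer in service.
\item Theorem \ref{thm:gap} returns to the assumptions of \cite{J}. It shows that the new price is always strictly better than the quadratic one and gives the exact worst-case gap. The upper bound holds against a clairvoyant planner who serves customers in their order of arrival.
\item Theorem \ref{thm:renewal} treats nonincreasing marginal utilities and renewal arrivals with finite variance. A quadratic price then attains one half of the clairvoyant welfare, less an explicit constant, and the fraction one half cannot be improved.
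\end{enumerate}

The closest predecessor of the first result is \cite{Hopp}, where a central controller sets processing times according to the queue length, for a given concave value function. Writing the optimality equation in terms of differences of relative values is familiar from service-rate control \cite{GH,AS}. Charging an agent for his effect on the continuation welfare of the others is the principle of the dynamic pivot mechanism \cite{BV}. Here these ideas are applied to private and arbitrarily evolving marginal utilities, and the outcome is a posted price which requires no reports.

The closest predecessor of the other two results is \cite{BE}. There, in an $M/M/1$ queue with admission prices, a fixed price combined with a queue-length cutoff attains half of the optimal dynamic objective. The quadratic price considered here uses no information on the queue. The clairvoyant benchmark and the split of welfare into revenue and surplus come from prophet inequalities \cite{SC}. The idea of describing the whole region of attainable pairs of values comes from \cite{Hill}.

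Sections \ref{sec:model} and \ref{sec:planner} set up the model and the planner's benchmarks. Section \ref{sec:main} states the main results. They are proved in Section \ref{sec:proof}, except for the extremal examples, which appear with the numerical procedure in Section \ref{sec:numerical}, and some technical proofs, which are in the Appendix. Section \ref{sec:renewal} deals with renewal arrivals, and Section \ref{sec:future} lists open questions.

Throughout, $a\wedge b\equiv\min\{a,b\}$, $a\vee b\equiv\max\{a,b\}$, $a^+\equiv a\vee0$ and $a^-\equiv(-a)^+$.

\section{Model description}\label{sec:model}
Customers arrive at an initially empty single-server queue at the epochs $a_1<a_2<\ldots$ of a Poisson process $A(\cdot)$ with rate $\lambda>0$. Service is non-preemptive and first-come-first-served (FCFS), and nobody balks or reneges. Let $V,V_1,V_2,\ldots$ be iid right-continuous processes with locally integrable paths, independent of $A$. A service of $s$ minutes is worth
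\[
U_i(s)\equiv\int_0^sV_i(v)\,dv
\]
to the $i$'th customer, and each minute of waiting before service costs him $\gamma>0$. The standing assumption is
\begin{equation}\label{eq:K}
EK^2<\infty\,,\qquad\text{where } K\equiv\sup_{s\geq0}V^+(s)\,.
\end{equation}
The model is called \textit{monotone} if $V$ is nonincreasing and $V(0)>0$. Then $K=V(0)$, and the assumptions are those of \cite{J}.

\begin{remark}
In \cite{J}, $V_i$ is the customer's marginal utility less a deterministic marginal cost $\xi$ of the server. To include this cost, add $\int_0^s\xi(v)\,dv$ to every price below. Also, the waiting cost rates in \cite{J} are iid with mean $\gamma$ and independent of everything else. No schedule considered here may depend on them, so they are replaced by their mean.
\end{remark}

A \textit{tariff} is a sequence $r=(r_n)_{n\geq0}$ with $r_n\geq\gamma n$. Under a tariff, the customer in service pays at rate $r_n$ whenever $n$ others are waiting. He observes this number and his own marginal utility. Let $\mathbb F=(\mathcal F_s)$ be the usual augmentation of the natural filtration of $(V,A)$. A customer who starts service with $n$ others waiting solves
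\begin{equation}\label{eq:individual}
u_n(r)\equiv\sup_\tau EY^n(\tau)\,,\qquad Y^n(s)\equiv\int_0^s\left[V(v)-r_{n+A(v)}\right]dv\,,
\end{equation}
over all finite $\mathbb F$-stopping times. As in \cite{J}, ties are broken in favour of leaving earlier. Thus the \textit{solution} of \eqref{eq:individual} is the smallest optimal stopping time.

\section{The social planner's problem}\label{sec:planner}
A \textit{schedule} is a sequence of $[0,\infty]$-valued random starting times $b_i$ and durations $S_i$ such that $b_i\geq a_i$ and $b_{i+1}\geq b_i+S_i$. Inserted idleness is allowed. The number of waiting customers at time $t$ is $Q(t)\equiv A(t)-\#\{i;b_i\leq t\}$, and by that time customer $i$ has received $S_i(t)\equiv S_i\wedge(t-b_i)^+$ minutes of service. The welfare accumulated by time $t$ is
\[
Z(t)\equiv\sum_{i\leq A(t)}U_i(S_i(t))-\gamma\int_0^tQ(v)\,dv\,.
\]
By \eqref{eq:K}, $EZ^+(t)<\infty$. The \textit{value} of the schedule is $\limsup_{t\to\infty}EZ(t)/t$. There are three benchmarks.

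\paragraph{Prices which depend only on the duration.} Let $\mathcal D$ be the set of random variables $S\geq0$ with $\lambda ES<1$ and $ES^2<\infty$. Put
\[
w\equiv\sup_{S\in\mathcal D}\lambda\phi(S)\,,\qquad \phi(S)\equiv EU(S)-\frac{\gamma\lambda ES^2}{2(1-\lambda ES)}\,.
\]
By the Pollaczek--Khinchine formula, $w$ bounds the welfare of every price admitted in \cite{J}. Theorem 1 and Section 5 of \cite{J} show the following for a monotone model. There are $x^*>0$ and $\alpha^*\in(0,\lambda^{-1})$ such that the supremum is attained by
\[
S^*\equiv\inf\left\{s\geq0;V(s)\leq x^*+\frac{\gamma\lambda s}{1-\lambda\alpha^*}\right\}.
\]
Moreover, $ES^*=\alpha^*$, $w>0$, and $S^*$ is the customers' response to the price
\[
p^*(s)\equiv x^*s+\frac{\gamma\lambda s^2}{2(1-\lambda\alpha^*)}\,.
\]

\paragraph{Nonanticipating schedules.} On $\{b_i<\infty\}$, let $n_i\equiv A(b_i)-i$ be the number waiting when service $i$ starts, and let $A^i(s)\equiv A(b_i+s)-A(b_i)$. A schedule is \textit{nonanticipating} if the following hold.
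\begin{description}
\item[(N1)] For every $i$ there is a $\sigma$-field $\mathcal H_i$ with respect to which $b_i$ and $n_i$ are measurable. On $\{b_i<\infty\}$, the pair $(V_i,A^i)$ is independent of $\mathcal H_i$ and distributed like $(V,A)$, and $S_i$ is a stopping time of the usual augmentation of $\mathcal H_i\vee\sigma\{V_i(v),A^i(v);v\leq s\}$, $s\geq0$.
\item[(N2)] For every $t$, $A(t+\cdot)-A(t)$ is independent of $\{A(v),Q(v);v\leq t\}$.
\end{description}
This covers every rule based on past arrivals, on the marginal utilities revealed so far during service, and on independent randomization. In particular, it covers the response to any history-dependent price. Other non-preemptive orders of service are covered by indexing the $V_i$'s in order of service. The \textit{first-best welfare} $g$ is the supremum of the values of nonanticipating schedules.

\paragraph{Clairvoyant schedules.} Let $G$ be the supremum of the values of all schedules. Such a planner serves in FCFS order but knows all arrival times and all the paths $V_i$ in advance.

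\section{The main results}\label{sec:main}
\begin{theorem}\label{thm:main}
Under \eqref{eq:K}, exactly one nondecreasing tariff $r^*$ satisfies
\begin{equation}\label{eq:fixed}
r_n=\gamma n+\lambda\left[u_0(r)-u_n(r)\right]\,,\qquad\forall n\geq0\,.
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(i)] For every $n$, \eqref{eq:individual} has a solution $\tau_n$. If $V$ is nonincreasing, then
\[
\tau_n=\inf\{s\geq0;V(s)\leq r^*_{n+A(s)}\}\,.
\]
\item[(ii)] Suppose that customers use these solutions and that the server never idles while someone waits. Then the queue is regenerative, with finite mean cycle length and finite mean waiting time. Moreover, $Z(t)/t\to g=\lambda u_0(r^*)$ almost surely and in mean. Every nonanticipating schedule satisfies $EZ(t)\leq gt$ for all $t\geq0$.
\item[(iii)] $r_0^*=0$, and $r^*_n-\gamma n$ is nondecreasing and concave in $n$, with limit $g$.
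\item[(iv)] The tariff internalizes the externalities, in the sense of \eqref{eq:externality} below.
\end{enumerate}
\end{theorem}

Thus the first-best marginal price does not depend on the elapsed service time, however the marginal utility evolves. In \eqref{eq:fixed}, the term $\gamma n$ is the cost borne by those already waiting. The other term is the arrival rate times the surplus which a customer loses by starting service with $n$ people behind him instead of none.

\subsection{Internalization of externalities}
Let a tagged customer start service at time zero with $n$ others waiting, and let him use a stopping time $\sigma$ with $EA^2(\sigma)<\infty$, for example a constant. All later customers behave as in Theorem \ref{thm:main}. Let $O_\beta(n,\sigma)$ be the expected total welfare of all the other customers, discounted at rate $\beta>0$. Part (iv) states that
\begin{equation}\label{eq:externality}
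\lim_{\beta\downarrow0}\left[O_\beta(n,0)-O_\beta(n,\sigma)\right]=E\int_0^\sigma r^*_{n+A(s)}\,ds\,.
\end{equation}
So the expected bill equals the expected harm to the others. This harm includes both their additional waiting and the service they give up because the queue is longer.

\subsection{The exact suboptimality of the quadratic price}
For $z>0$ define
\[
\Phi(z)\equiv\begin{cases}z+\sqrt{2\gamma z}&z\leq\gamma/2\,,\\ 2z+\gamma/2&z\geq\gamma/2\,.\end{cases}
\]
\begin{theorem}\label{thm:gap}
In every monotone model,
\begin{equation}\label{eq:region}
w<g\leq G\leq\Phi(w)\qquad\text{and}\qquad G\leq2g\,.
\end{equation}
Conversely, fix $\lambda,\gamma,z>0$ and $g_0\in(z,\Phi(z))$. Then there is a monotone model, with $V$ bounded and constant in time, in which $w=z$ and $g=g_0$. If $z\leq\gamma/2$, this holds for $g_0=\Phi(z)$ as well.
\end{theorem}

In particular, $w\geq G/2-\gamma/4$: the price $p^*$ never looks at the queue, yet it secures half of the clairvoyant welfare, less $\gamma/4$. Without monotonicity there is no such guarantee for prices which depend only on the duration.

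\begin{proposition}\label{prop:nonmonotone}
Let $\lambda=\gamma=1$. There is a sequence of bounded deterministic marginal utilities along which $w$ stays bounded and $g\to\infty$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Proof}\label{sec:proof}
Theorem \ref{thm:main} is proved in three stages. The first solves \eqref{eq:fixed}, the second shows that a solution bounds the welfare of every nonanticipating schedule, and the third shows that the customers' response attains this bound. The last subsection proves \eqref{eq:region}.

Recall the compensation formula: for a stopping time $\tau$ and $f\geq0$,
\begin{equation}\label{eq:comp}
E\sum_{0\leq k<A(\tau)}f(k)=\lambda E\int_0^\tau f(A(s))\,ds\,.
\end{equation}
Put $D\equiv E[K+K^2/\gamma]$ and $C\equiv1+8D/\gamma$.

\begin{lemma}\label{lem:stop}
Let $r$ be any tariff.
\begin{enumerate}
\item[(a)] $0\leq u_n(r)\leq D/\lambda$, $u_n(r)\to0$ as $n\to\infty$, and \eqref{eq:individual} has a solution $\tau_n$.
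\item[(b)] With $J_n\equiv A(\tau_n)$,
\[
nEJ_n\leq\frac D\gamma\,,\qquad EJ_n^2\leq C\,,\qquad E\int_0^{\tau_n}\left[|V(s)|+\gamma(n+A(s))\right]ds\leq\frac{6D}\lambda\,.
\]
\item[(c)] If $\mathcal H$ is independent of $(V,A)$, then $EY^n(S)\leq u_n(r)$ for every finite stopping time $S$ of the usual augmentation of $(\mathcal H\vee\mathcal F_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Construction of the tariff}
Let $\mathcal R$ be the set of tariffs for which $r_n-\gamma n$ vanishes at $n=0$ and is nondecreasing, concave and at most $D$. This set is nonempty, convex and compact in the product topology. Let $(\Psi r)_n$ denote the right-hand side of \eqref{eq:fixed}.

For $r\in\mathcal R$ we have, pathwise, $Y^{n+1}\leq Y^n$ and, for $n\geq1$, $Y^{n-1}+Y^{n+1}\geq2Y^n$. Evaluating the second inequality at $\tau_n$ shows that $u_n(r)$ is convex in $n$, and the first shows that it is nonincreasing. With Lemma \ref{lem:stop}(a), this gives $\Psi\mathcal R\subseteq\mathcal R$.

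Next, by \eqref{eq:comp} and Lemma \ref{lem:stop}(b),
\[
\lambda E\int_0^{\tau_n}1_{\{A(s)=k\}}\,ds=P(J_n>k)\leq\frac C{(k+1)^2}\,.
\]
Using the solution for one tariff in the problem for another gives
\begin{equation}\label{eq:lip}
\lambda|u_n(r)-u_n(r')|\leq C\sum_{k\geq0}\frac{|r_{n+k}-r'_{n+k}|}{(k+1)^2}\,.
\end{equation}
On $\mathcal R$ the numerators are at most $D$, so $\Psi$ is continuous there. By the Schauder--Tychonoff theorem, it has a fixed point $r^*\in\mathcal R$.

Since $u_n(r^*)\to0$, this proves (iii) with $\lambda u_0(r^*)$ in place of $g$. Existence in (i) is Lemma \ref{lem:stop}(a). If $V$ is nonincreasing, then the integrand in \eqref{eq:individual} is nonincreasing and right-continuous. The hitting time in (i) is then the smallest maximizer of each path of $Y^n$, which completes the proof of (i).

\subsection{An upper bound for all nonanticipating schedules}
For a given tariff write $u_n=u_n(r)$ and $h(n)\equiv\sum_{k<n}u_k\geq0$.

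\begin{lemma}\label{lem:upper}
Let $r$ be a tariff and let $x$ satisfy $r_n+\lambda u_n\leq x+\gamma n$ for all $n$. Then every nonanticipating schedule satisfies $EZ(t)\leq xt$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Condition on the event $\{b_i\leq t,n_i=n\}\in\mathcal H_i$ and apply Lemma \ref{lem:stop}(c) to the stopping time $S_i(t)$. During service $i$ we have $Q(b_i+s)=n_i+A^i(s)$, and the service intervals are disjoint. Summing over $i$ and $n$ therefore gives
\begin{equation}\label{eq:surplus}
E\sum_{i\leq A(t)}U_i(S_i(t))\leq E\int_0^tr_{Q(v)}\,dv+E\sum_{i:\,b_i\leq t}u_{n_i}\,.
\end{equation}
The right-hand side is finite because $Q\leq A$, $r_n\leq x+\gamma n$ and $u_n\leq D/\lambda$.

Now follow the changes of $h(Q)$. At any instant, count an arrival first and then the service starts in order. Arrival $j$ raises $h(Q)$ by $u_{Q(a_j-)}$, and the start of service $i$ lowers it by $u_{n_i}$. Hence
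\[
\sum_{i:\,b_i\leq t}u_{n_i}=\sum_{j\leq A(t)}u_{Q(a_j-)}-h(Q(t))\leq\sum_{j\leq A(t)}u_{Q(a_j-)}\,.
\]
By (N2), the last sum has mean $\lambda E\int_0^tu_{Q(v)}\,dv$. Inserting this into \eqref{eq:surplus} yields
\[
EZ(t)\leq E\int_0^t\left[r_{Q(v)}+\lambda u_{Q(v)}-\gamma Q(v)\right]dv\leq xt\,.\qedhere
\]
\end{proof}

\subsection{Attainment, uniqueness and externalities}
Let $r$ be any nondecreasing tariff which solves \eqref{eq:fixed}, and put $x\equiv\lambda u_0$. Then
\begin{equation}\label{eq:balance}
r_n+\lambda u_n=x+\gamma n\,,\qquad\forall n\geq0\,,
\end{equation}
so $g\leq x$ by Lemma \ref{lem:upper}.

A \textit{rule} is a sequence $(\sigma_n)$ of $\mathbb F$-stopping times. Under a rule, a customer who starts with $n$ others waiting uses $\sigma_n$, and the server never idles while someone waits. The resulting schedule is nonanticipating, and $(n_i)$ is a Markov chain with transitions
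\[
n\mapsto n'\equiv(n+A(\sigma_n)-1)^+\,.
\]
Let $E_n$ refer to a system in which a service starts at time zero with $n$ others waiting. Let $N\equiv\min\{i\geq1;n_{i+1}=0\}$ and $T\equiv b_{N+1}$. Service starts with nobody waiting are regeneration epochs. They are used in place of busy periods because the optimal system may never become empty.

\begin{lemma}\label{lem:cycle}
Put $\delta_n(\sigma)\equiv u_n-EY^n(\sigma)\geq0$. Consider a rule with $\sup_kEA^2(\sigma_k)<\infty$. Suppose that $E_nN<\infty$ and that the total variation of $Z$ on $[0,T]$ has finite $E_n$-mean. Then
\begin{equation}\label{eq:cycle}
E_n[Z(T)-xT]=h(n+1)-h(1)-E_n\sum_{i\leq N}\delta_{n_i}(\sigma_{n_i})\,.
\end{equation}
\end{lemma}
\begin{proof}
Consider one service which starts with $n$ others waiting and lasts $\sigma$. Let $\Delta$ be the time until the next start, and put $J=A(\sigma)$. By \eqref{eq:balance} and \eqref{eq:comp},
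\[
E\int_0^\sigma\left[\gamma(n+A(s))+x\right]ds=E\int_0^\sigma r_{n+A(s)}\,ds+Eh(n+J)-h(n)\,.
\]
An idle period follows exactly when $n+J=0$, so $xE(\Delta-\sigma)=h(1)P(n+J=0)$. Also, $h(n'+1)=h(n+J)+h(1)1_{\{n+J=0\}}$. Therefore
\begin{equation}\label{eq:step}
E\left[\gamma\int_0^\sigma(n+A(s))\,ds+x\Delta\right]=E\int_0^\sigma r_{n+A(s)}\,ds+Eh(n'+1)-h(n)\,.
\end{equation}
Subtracting this from $EU(\sigma)$ shows that the welfare during this service, less $x\Delta$, has mean
\[
h(n+1)-Eh(n'+1)-\delta_n(\sigma)\,.
\]
Sum over the services $i\leq N\wedge m$ and let $m\to\infty$. The conditional means of $\Delta$ and of $|h(n'+1)-h(n+1)|\leq(J+1)D/\lambda$ are uniformly bounded. So dominated convergence applies to all terms except the $\delta$'s, for which monotone convergence applies.
\end{proof}

\begin{lemma}\label{lem:stable}
Under the rule $(\tau_n)$, $P(J_n=0)\geq\gamma/(\gamma+D)$ for every $n\geq1$, and there is $c_0<\infty$ such that $E_nN\leq c_0(1+n)$ for every $n\geq0$.
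\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\paragraph{Proof of (ii).} By Lemmas \ref{lem:stop}(b) and \ref{lem:stable}, under $(\tau_n)$ each of $T$, $\int_0^TQ(v)\,dv$ and the total variation of $Z$ on $[0,T]$ has mean at most a constant times $1+n$. Since $\delta_n(\tau_n)=0$, \eqref{eq:cycle} gives $E_0Z(T)=xE_0T$. By the renewal reward theorem, $Z(t)/t\to x$ almost surely and in mean. Hence $x=g$. The time average of $Q$ is finite, and by Little's law so is the mean waiting time. This proves (ii) and identifies the limit in (iii).

\paragraph{Uniqueness.} Let $\tilde r$ be another nondecreasing solution of \eqref{eq:fixed}, with associated function $\tilde h$. The preceding argument gives $h(1)=\tilde h(1)=g/\lambda$. Apply \eqref{eq:cycle} to the rule $(\tau_n)$ of $r$, once with $r$ and once with $\tilde r$:
\[
h(n+1)-h(1)=E_n[Z(T)-gT]\leq\tilde h(n+1)-\tilde h(1)\,.
\]
By symmetry $h=\tilde h$, and then $r=\tilde r$ by \eqref{eq:fixed}.

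\paragraph{Proof of (iv).} Let $M_\beta$ be the expected discounted welfare from a regeneration epoch onwards under $(\tau_n)$. Then
\[
\beta M_\beta=\frac{\beta E_0\int_0^Te^{-\beta t}\,dZ(t)}{1-E_0e^{-\beta T}}\longrightarrow g\qquad\text{as }\beta\downarrow0\,.
\]
In the system with the tagged customer, let $Z^o$ be the accumulated welfare of the others, and let $T$ be the first regeneration epoch after his service. The bounds in the proof of (ii) show that $T$ and the total variation of $Z^o$ on $[0,T]$ are integrable. Thus
\[
O_\beta(n,\sigma)-M_\beta=E\int_0^Te^{-\beta t}\,dZ^o(t)-\beta M_\beta\,E\frac{1-e^{-\beta T}}\beta\longrightarrow E[Z^o(T)-gT]\,.
\]
Split the last expectation at the start of the next service. The first part is minus the left-hand side of \eqref{eq:step}. The second part is $Eh(n'+1)-h(1)$: this follows from \eqref{eq:cycle} when $n'\geq1$ and is trivial when $n'=0$. Hence
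\[
E[Z^o(T)-gT]=h(n)-h(1)-E\int_0^\sigma r^*_{n+A(s)}\,ds\,,
\]
and \eqref{eq:externality} follows. This completes the proof of Theorem \ref{thm:main}.\hfill$\square$

\subsection{Comparison of the three benchmarks}
In this subsection the model is monotone. For use in Section \ref{sec:renewal}, the next lemma allows $A$ to be any renewal process whose interarrival times are positive with mean $1/\lambda$. For $x\geq0$ put
\[
\Gamma(x)\equiv\sup_{s\geq0}\int_0^s\left[V(v)-x-\gamma A(v)\right]dv\,.
\]

\begin{lemma}\label{lem:prophet}
\begin{enumerate}
\item[(a)] $G\leq x+\lambda E\Gamma(x)$ for every $x\geq0$.
\item[(b)] For every $\theta\in(0,\frac12]$ there is $y\geq0$, depending on the arrival process only through $\lambda$, such that
\[
S\equiv\inf\left\{s\geq0;V(s)\leq y+\frac{\gamma\lambda s}{1-\theta}\right\}
\]
satisfies $\lambda ES\leq\theta$, $ES^2<\infty$ and
\begin{equation}\label{eq:prophet}
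G\leq\frac{\gamma\theta}{2(1-\theta)}+\frac\lambda\theta\,E\left[U(S)-\frac{\gamma\lambda S^2}{2(1-\theta)}\right].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take any schedule. When customer $i$ has been in service for $v$ minutes, the number waiting is $A(b_i+v)-i\geq A(a_i+v)-i$. Also, $\sum_iS_i(t)\leq t$. Hence, pathwise,
\[
Z(t)\leq xt+\sum_{i:\,a_i\leq t}\ \sup_{s\geq0}\int_0^s\left[V_i(v)-x-\gamma\left(A(a_i+v)-i\right)\right]dv\,.
\]
The $i$'th supremum is independent of $a_i$ and distributed like $\Gamma(x)$. So $EZ(t)\leq xt+EA(t)\,E\Gamma(x)$, and $EA(t)/t\to\lambda$.

(b) The supremum defining $\Gamma(x)$ is attained at
\begin{equation}\label{eq:sigma}
\sigma\equiv\inf\{s\geq0;V(s)\leq x+\gamma A(s)\}\leq a_{\lceil K/\gamma\rceil}\,.
\end{equation}
In particular $0\leq U(\sigma)\leq K\sigma$, and $K\sigma$ is integrable. Put $\bar s\equiv E[\sigma\mid V]$. Since $U$ is concave and $E[a_k\mid V]=k/\lambda$, Jensen's inequality gives $E[U(\sigma)\mid V]\leq U(\bar s)$ and
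\[
E\left[\int_0^\sigma A(v)\,dv\,\Big|\,V\right]=\sum_{k\geq1}E\left[(\sigma-a_k)^+\mid V\right]\geq\sum_{k\geq1}\left(\bar s-\frac k\lambda\right)^+\geq\frac{(\lambda\bar s^2-\bar s)^+}2\,.
\]
For the last step, write $\lambda\bar s=m+f$ with $m$ an integer and $0\leq f<1$. Then $\lambda$ times the last sum equals $m(m-1)/2+mf$, which is nonnegative and at least $(m+f)(m+f-1)/2$.

Let $\kappa\equiv\theta/(1-\theta)\leq1$ and take $x=y+\kappa\gamma/2$ with $y\geq0$. Using $a^+\geq\kappa a$, and then $U(\bar s)\leq U(\theta\bar s)/\theta$, we obtain
\[
E\Gamma(x)\leq E\left[U(\bar s)-y\bar s-\frac{\kappa\gamma\lambda\bar s^2}2\right]\leq\frac1\theta\,E\sup_{s\geq0}\left[U(s)-ys-\frac{\gamma\lambda s^2}{2(1-\theta)}\right].
\]
The last supremum is attained at the time $S=S(y)$ in the statement. We have $S(y)\leq K/(\gamma\lambda)$, and $y\mapsto S(y)$ is continuous and vanishes for $y\geq K$. So $ES(y)$ is continuous and tends to zero. Take $y=0$ if $\lambda ES(0)\leq\theta$, and otherwise choose $y$ with $\lambda ES(y)=\theta$. In both cases $y-\lambda yES/\theta=0$, and (a) gives \eqref{eq:prophet}.
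\end{proof}

\paragraph{Proof of \eqref{eq:region}.} Return to Poisson arrivals. Since $\lambda ES\leq\theta$, the expectation in \eqref{eq:prophet} is at most $\phi(S)\leq w/\lambda$. As $1/\theta=1+1/\kappa$, this gives
\[
G\leq w+\frac w\kappa+\frac{\kappa\gamma}2\,,\qquad\forall\kappa\in(0,1]\,.
\]
The choice $\kappa=1\wedge\sqrt{2w/\gamma}$ yields $G\leq\Phi(w)$. The inequality $g\leq G$ holds by definition.

Next, take $x=g$ in Lemma \ref{lem:prophet}(a). The time \eqref{eq:sigma} is a stopping time, and $r_n^*\leq g+\gamma n$. Hence $E\Gamma(g)\leq u_0(r^*)=g/\lambda$, so $G\leq2g$.

Finally, apply Lemma \ref{lem:cycle} with $r=r^*$ to the rule $\sigma_n\equiv S^*$. Its conditions hold because $0\leq U(S^*)\leq K^2/(\gamma\lambda)$, $V\geq0$ before $S^*$, and the rule yields a stable $M/G/1$ queue with finite mean queue length. It gives
\[
(g-w)E_0T=E_0\sum_{i\leq N}\delta_{n_i}(S^*)\,.
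\]
For all large $n$, $\delta_n(S^*)\geq\gamma n\alpha^*-EU(S^*)>0$. Since $P(S^*>0)>0$, the variable $A(S^*)$ is unbounded, so the second service of a cycle starts in such a state with positive probability. Hence $g>w$.\hfill$\square$

\section{Numerical procedure}\label{sec:numerical}
\subsection{Bounded marginal utility}
Assume that $V\leq\bar K$ for a constant $\bar K>0$, and put $m\equiv\lceil\bar K/\gamma\rceil$. Then $g\in[0,\bar K]$, and $u_n(r)=0$ for every $n\geq m$ and every tariff. Note that $u_n(r)$ depends only on $r_n,r_{n+1},\ldots$ and is nonincreasing in each of them.

Given a trial value $x\geq0$, set $r_n=x+\gamma n$ for $n\geq m$. For $n=m-1,\ldots,0$, let $r_n$ be the largest number in $[\gamma n,x+\gamma n]$ for which $r_n+\lambda u_n(r)\leq x+\gamma n$. By \eqref{eq:lip}, the set of such numbers is closed. If it is empty, the procedure fails.

\begin{proposition}
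The procedure succeeds if and only if $x\geq g$. For $x=g$, it returns $r_n=r_n^*$ for every $n\geq1$.
\end{proposition}
\begin{proof}
Success implies $x\geq g$ by Lemma \ref{lem:upper}. Suppose that $x\geq g$ and that $r_k\geq r_k^*$ for all $k>n$, as is the case for $n=m-1$. By \eqref{eq:balance}, $r_n^*$ is a feasible choice, so $r_n\geq r_n^*$. Backward induction shows that the procedure succeeds.

Now let $x=g$ and $n\geq1$, and suppose that $r_k=r_k^*$ for all $k>n$. If $r_n>r_n^*$, then using the solution $\tau_n$ for $r^*$ gives
\[
r_n+\lambda u_n(r)\geq g+\gamma n+(r_n-r_n^*)P(J_n=0)>g+\gamma n
\]
by Lemma \ref{lem:stable}. This is infeasible, so $r_n=r_n^*$.
\end{proof}

Thus $g$ can be found by bisection. Each trial consists of at most $m$ one-dimensional searches, whose function evaluations are single-customer stopping problems.

\subsection{Constant marginal utility and the extremal examples}\label{sub:constant}
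Let $V(s)=K>0$ for all $s$. For a nondecreasing tariff, $\lambda u_n(r)=\sum_{k\geq n}E(K-r_k)^+$. Taking differences in \eqref{eq:fixed} gives the explicit solution
\begin{equation}\label{eq:recursion}
r_0^*=0\,,\qquad r^*_{n+1}=\gamma+E(K\vee r_n^*)\,,\qquad g=\sum_{n\geq0}E(K-r_n^*)^+\,.
\end{equation}

\begin{lemma}\label{lem:static}
If $z>0$ and $E[(K-z)^+]^2=2\gamma z$, then $w=z$.
\end{lemma}
\begin{proof}
For $S\in\mathcal D$ put $\eta=\lambda S$ and $\rho=E\eta$. Taking expectations in
\[
(K-z)\eta-\frac{\gamma\eta^2}{2(1-\rho)}\leq\frac{(1-\rho)[(K-z)^+]^2}{2\gamma}
\]
gives $\lambda\phi(S)\leq z\rho+(1-\rho)z=z$. Equality holds for $\eta=(1-\rho)(K-z)^+/\gamma$, where $\rho$ solves $\rho/(1-\rho)=E(K-z)^+/\gamma$.
\end{proof}

\paragraph{Proof of the converse part of Theorem \ref{thm:gap}.} Fix $z>0$. Each law of $K$ below is bounded and satisfies the condition of Lemma \ref{lem:static}, so $w=z$ throughout.

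\textit{The upper end for $z\leq\gamma/2$.} Take the constant $K=z+\sqrt{2\gamma z}$. Then \eqref{eq:recursion} gives $g=K=\Phi(z)$.

\textit{The upper end for $z>\gamma/2$.} For a large integer $m$, take
\begin{equation}\label{eq:example}
K=z+\gamma j\,,\qquad P(j=m)=1-P(j=1)=\frac{2z/\gamma-1}{m^2-1}\,.
\end{equation}
Then $\gamma Ej^2=2z$, and $Ej\to1$ as $m\to\infty$. Consider the following rule. A customer who starts with nobody waiting stays until the $j$'th subsequent arrival, where $j$ is his own type. Every other customer leaves at once. The $j$'th arrival then starts service immediately with nobody waiting, which begins a new cycle. A cycle has mean length $Ej/\lambda$ and mean welfare $E[Kj-\gamma j(j-1)/2]/\lambda$. So the value of the rule is
\begin{equation}\label{eq:examplevalue}
z+\frac\gamma2+\frac z{Ej}\longrightarrow2z+\frac\gamma2=\Phi(z)\qquad\text{as }m\to\infty\,.
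\end{equation}

\textit{The lower end.} For large $m$, take $K=z+\gamma m$ with probability $2z/(\gamma m^2)$, and $K=z/m$ otherwise. By \eqref{eq:recursion},
\[
g\leq\sum_{n\geq0}E(K-\gamma n)^+\leq EK+\frac{EK^2}{2\gamma}\longrightarrow z\qquad\text{as }m\to\infty\,.
\]

\textit{Intermediate values.} Given $g_0\in(z,\Phi(z))$, choose one of these laws with $g<g_0$ and one with $g>g_0$. Every mixture of the two satisfies the condition of Lemma \ref{lem:static}. Since $K$ is bounded and $r_n^*\geq\gamma n$, only boundedly many terms of the sum in \eqref{eq:recursion} are nonzero, and each is continuous in the mixing weight. Hence some mixture has $g=g_0$.\hfill$\square$

\section{A renewal version of the model}\label{sec:renewal}
Let the model be monotone, but let the interarrival times be iid and positive, with mean $1/\lambda$ and finite variance $c^2/\lambda^2$. Define $G$ as before. For $S\in\mathcal D$, let $W_S$ be the stationary waiting time in the $GI/G/1$ queue with service times distributed like $S$. The long-run average welfare of a price which induces $S$ is
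\[
\psi(S)\equiv\lambda\left[EU(S)-\gamma EW_S\right].
\]

\begin{theorem}\label{thm:renewal}
There is $y\geq0$, depending on the arrival process only through $\lambda$, such that the response $S$ to the price $ys+\gamma\lambda s^2$ belongs to $\mathcal D$ and satisfies
\[
G\leq2\psi(S)+\gamma\left(\tfrac12+2c^2\right).
\]
Conversely, for every such arrival process, every $a\in[0,2)$ and every $B<\infty$, there is a monotone model in which $G>a\sup_{S\in\mathcal D}\psi(S)+B$.
\end{theorem}
\begin{proof}
For $S\in\mathcal D$ put $\rho=\lambda ES$, and let $X$ be $S$ minus an independent interarrival time. With $W_S$ independent of $X$, the classical identities (see \cite{Kingman} or Section X.2 of \cite{Asmussen}) are
\[
-2EX\,EW_S=EX^2-E[(W_S+X)^-]^2\,,\qquad E(W_S+X)^-=-EX=\frac{1-\rho}\lambda\,.
\]
Jensen's inequality gives Kingman's upper bound below. The lower bound follows from $(W_S+X)^-\leq X^-$ and Jensen's inequality given $S$:
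\begin{equation}\label{eq:kingman}
\frac{E[(\lambda S-1)^+]^2}{2(1-\rho)}\leq\lambda EW_S\leq\frac{c^2+\lambda^2ES^2}{2(1-\rho)}\,.
\end{equation}

Take $y$ and $S$ from Lemma \ref{lem:prophet}(b) with $\theta=\frac12$. This $S$ is a stopping time and is the unique pathwise maximizer of $U(s)-ys-\gamma\lambda s^2$, so it is the response to the price. Since $\rho\leq\frac12$, \eqref{eq:kingman} gives
\[
\psi(S)\geq\lambda E[U(S)-\gamma\lambda S^2]-\gamma c^2\,.
\]
Together with \eqref{eq:prophet}, this proves the first claim.

For the converse, take \eqref{eq:example}. The cycles of the rule described there start at arrival epochs, so its value is still given by \eqref{eq:examplevalue}. For any $S\in\mathcal D$ and $\eta=\lambda S$,
\[
j\eta\leq j+j(\eta-1)^+\leq j+\frac{[(\eta-1)^+]^2}{2(1-\rho)}+\frac{(1-\rho)j^2}2\,.
\]
With the lower bound in \eqref{eq:kingman} and $\gamma Ej^2=2z$, this gives
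\[
\psi(S)\leq z\rho+\gamma Ej+(1-\rho)z=z+\gamma Ej\,.
\]
Hence, as $m\to\infty$, the lower limit of $G-a\sup_{\mathcal D}\psi$ is at least $2z+\gamma/2-a(z+\gamma)$. This exceeds $B$ when $z$ is large.
\end{proof}

\section{Future research}\label{sec:future}
The following questions are not answered here.
\begin{enumerate}
\item What is the best constant in the inequality $G\leq2g$ for monotone models?
\item Theorem \ref{thm:renewal} is only an approximation. What is the form of a first-best price under renewal arrivals, when the time since the last arrival is informative?
\item Is there an analogue of Theorem \ref{thm:main} when customers hold private information on arrival and may balk or renege?
\end{enumerate}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:stop}}
Put $M\equiv\int_0^\infty(K-\gamma A(s)/2)^+\,ds$. Then
\[
\lambda EM=E\sum_{k\geq0}(K-\gamma k/2)^+\leq D\,,
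\]
and $r_k\geq\gamma k$ implies
\begin{equation}\label{eq:envelope}
Y^n(s)\leq M-\gamma ns-\frac\gamma2\int_0^sA(v)\,dv\,,\qquad\forall s\geq0\,.
\end{equation}

(a) Since $Y^n(0)=0$, \eqref{eq:envelope} gives $0\leq u_n\leq D/\lambda$. Also, $u_n\leq E\int_0^\infty(K-\gamma n-\gamma A(s))^+\,ds$, which tends to zero by dominated convergence.

Fix $n$. The process $Y^n$ is continuous, is bounded above by $M$ and tends to $-\infty$. Set $Y^n(\infty)=-\infty$, and let $\delta(\sigma)\equiv u_n-EY^n(\sigma)\geq0$ for any stopping time $\sigma$. By Fatou's lemma, $\delta$ is lower semicontinuous under almost sure convergence in $[0,\infty]$. Moreover,
\[
Y^n(\sigma\wedge\sigma')+Y^n(\sigma\vee\sigma')=Y^n(\sigma)+Y^n(\sigma')\,,
\]
so $\delta(\sigma\wedge\sigma')\leq\delta(\sigma)+\delta(\sigma')$. Choose $\sigma_k$ with $\delta(\sigma_k)\leq2^{-k}$. Then $\delta(\inf_{k\geq m}\sigma_k)\leq2^{1-m}$, and hence $\delta(\liminf_k\sigma_k)=0$. So $\liminf_k\sigma_k$ is finite almost surely and optimal. The set of optimal stopping times is closed under minima and decreasing limits. It therefore contains its essential infimum, which is $\tau_n$.

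(b) Since $EY^n(\tau_n)\geq0$, \eqref{eq:envelope} gives
\begin{equation}\label{eq:moment}
\gamma nE\tau_n+\frac\gamma2E\int_0^{\tau_n}A(s)\,ds\leq\frac D\lambda\,.
\end{equation}
By \eqref{eq:comp}, $EJ_n=\lambda E\tau_n$ and $EJ_n(J_n-1)=2\lambda E\int_0^{\tau_n}A(s)\,ds$. Thus $nEJ_n\leq D/\gamma$ and $EJ_n^2\leq1+2EJ_n(J_n-1)\leq C$.

Next, $K\tau_n\leq M+\frac\gamma2\int_0^{\tau_n}A(s)\,ds$, so $E\int_0^{\tau_n}V^+(s)\,ds\leq2D/\lambda$. The same bound holds for $V^-$ because $EU(\tau_n)\geq0$. By \eqref{eq:moment}, it also holds for $\gamma(n+A)$.

(c) Let $F(\cdot)$ be a regular conditional distribution function of $S$ given $\mathcal F_\infty$. For every $\epsilon>0$, the event $\{S\leq t\}$ belongs to $\mathcal H\vee\mathcal F_{t+\epsilon}$ up to a null set. By independence, $F(t)$ is then $\mathcal F_{t+\epsilon}$-measurable, and hence $\mathcal F_t$-measurable. So for $v\in(0,1)$, $\sigma_v\equiv\inf\{t\geq0;F(t)\geq v\}$ is a finite $\mathbb F$-stopping time, and
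\[
EY^n(S)=\int_0^1EY^n(\sigma_v)\,dv\leq u_n\,.
\]
\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:stable}}
Let $n\geq1$, and use $\tau_n$ in the problem with $n-1$ others waiting. Since $r$ is nondecreasing, \eqref{eq:comp} gives
\[
\lambda(u_{n-1}-u_n)\geq\lambda E\int_0^{\tau_n}\left[r_{n+A(s)}-r_{n-1+A(s)}\right]ds\geq(r_n-r_{n-1})P(J_n\geq1)\,.
\]
By \eqref{eq:balance}, the left-hand side equals $r_n-r_{n-1}-\gamma$. Hence $(r_n-r_{n-1})P(J_n=0)\geq\gamma$. Also $r_n-r_{n-1}\leq\gamma+D$, which proves the first claim.

Put $\ell\equiv1\vee\lceil2D/\gamma\rceil$. By Lemma \ref{lem:stop}(b), the drift $En'-n$ is at most $-\frac12$ for $n\geq\ell$ and at most $\sqrt C$ for every $n$. Therefore, for every $m$,
\[
0\leq E_nn_{(N\wedge m)+1}\leq n-\tfrac12E_n(N\wedge m)+\left(\sqrt C+\tfrac12\right)E_n\#\{i\leq N;n_i<\ell\}\,.
\]
From a state $1\leq k<\ell$, the chain descends directly to zero with probability at least $\epsilon\equiv[\gamma/(\gamma+D)]^\ell$. So the expected number of visits to $k$ among $i\leq N$ is at most $1/\epsilon$, and zero is visited at most once. The last expectation is thus at most $\ell/\epsilon$. Letting $m\to\infty$ proves the second claim.\hfill$\square$

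\subsection*{Proof of Proposition \ref{prop:nonmonotone}}
For $L\geq1$, let $V=H1_{[L,L+1)}$ with $H\equiv(L+1)^2/2+L^{3/2}$. Serve a customer who starts with nobody waiting for $L+1$ minutes, and let every other customer leave at once. A cycle has mean welfare $H-(L+1)^2/2=L^{3/2}$ and mean length $L+1+e^{-(L+1)}$. Hence $g\geq L^{3/2}/(L+2)\to\infty$ as $L\to\infty$.

For $S\in\mathcal D$ put $q=P(S>L)$. Then $EU(S)\leq qH$, $ES^2\geq qL^2$ and $(1-ES)^{-1}\geq1+qL$. Therefore
\[
\phi(S)\leq q\left(H-\frac{L^2}2\right)-\frac{q^2L^3}2\leq\frac{\left(L^{3/2}+L+\frac12\right)^2}{2L^3}\,,
\]
and the right-hand side is bounded in $L\geq1$.\hfill$\square$

\end{document}
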